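# QUALIFICATION-FREE SUM RULES FOR MONOTONE EQUILIBRIUM CONSTRAINTS IN FINITE DIMENSIONS: CHARACTERIZATIONS AND COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional multiobjective problems with equilibrium constraints
$$0\in g(x,y)+A_1^TT_1(A_1y)+\dots+A_r^TT_r(A_ry),$$
where the operators $T_i$ are maximal monotone. Necessary conditions that treat the $T_i$ separately rest on a coderivative sum rule, usually proved under a second-order qualification condition. We ask when this condition can be dropped. For fixed matrices of full row rank, the rule holds for all maximal monotone $T_i$ if and only if each $A_i$ has one row or has a row space meeting the sum of the others only at zero. Sufficiency comes from a new class of *finitely directed* operators, for which the rule needs no qualification. We prove that a closed proper convex function has a finitely directed subdifferential exactly when, for every subspace, its proximal points on the parallel affine subspaces are uniformly Lipschitz in the translation. For semialgebraic operators with a maximal monotone sum, the rule is an equality outside a set of lower dimension, but it can fail at single points. Without semialgebraicity it can fail at every point, even for a line in $\mathbb R^3$ and a convex function with a $C^1$ proximal mapping.

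**Key Words:** Variational analysis, multiobjective optimization, equilibrium constraints, bilevel programming, monotone operators, second-order calculus, error bounds.

## 1 Introduction

This paper concerns *multiobjective optimization problems with equilibrium constraints* (MOECs) of the form
$$\begin{aligned}&\text{minimize}&&f(x,y)\\&\text{subject to}&&c_j(x,y)\le0\ \ (j\le p_0),\qquad c_j(x,y)=0\ \ (p_0<j\le p),\\&&&x\in\Omega,\qquad 0\in g(x,y)+\Gamma(x,y),\end{aligned}\tag{1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and
$$\Gamma(x,y)=\sum_{i=1}^rA_i^TT_i(x,A_iy),\qquad A_i\in\mathbb R^{d_i\times m}.\tag{2}$$
Each $T_i(x,\cdot)$ is maximal monotone. We omit $x$ when $T_i$ does not depend on it. The main example is a bilevel program whose lower level minimizes a nonsmooth convex function over a convex set.

Bao, Gupta, and Mordukhovich (Ref. 1) derived necessary conditions for constraints $0\in G+Q$ with two set-valued terms, using the separate coderivatives $D^*G$ and $D^*Q$. Their Theorem 3.3 assumes a qualification condition that includes
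$$D^*G(\bar x,\bar y,\bar w)(0)\cap\big(-D^*Q(\bar x,\bar y,-\bar w)(0)\big)=\{0\}.\tag{3}$$
Their Theorem 3.2 does not. However, when (3) fails, two opposite normals satisfy its conclusion whatever the cost is. Condition (3) already fails at the minimizer of $|y|^{3/2}$ over $y\ge0$.

The question is therefore whether the *sum rule*
$$D^*\Gamma(y,v)(u)\subset\sum_{i=1}^rA_i^TD^*T_i(A_iy,w_i)(A_iu)\tag{4}$$
holds without such a condition. Here $w=(w_1,\dots,w_r)$ belongs to the set of *multipliers*
$$W(y,v):=\Big\{w\ \Big|\ w_i\in T_i(A_iy),\ \sum_iA_i^Tw_i=v\Big\}.$$
We write $W(x,y,v)$ in the parametric case. Our answers are as follows.

- Rule (4) holds at every point and for every multiplier when the $T_i$ are *finitely directed* (Theorem 4.1). This class contains all monotone operators on the line and is closed under sums and affine substitutions. For parameter-independent $T_i$, no condition on domains or multipliers is needed. We deduce necessary conditions for (1) with Lipschitzian upper-level data (Theorem 4.2).
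- The proof uses a global error bound. Among convex subdifferentials, the finitely directed ones are *exactly* those for which this bound holds under every affine substitution, uniformly in the translation (Theorem 3.5).
- We determine all systems $(A_i)$ of full row rank for which (4) holds for arbitrary maximal monotone $T_i$ (Theorem 6.2).
- For semialgebraic $T_i$ with $\Gamma$ maximal monotone, (4) is generically an equality (Theorem 5.2). For general convex functions it can fail at *every* point of the graph (Theorem 7.1).

Earlier work follows two main lines. Exact second-order rules for structured functions under nondegeneracy conditions appear in Refs. 4, 5. Conditions such as (3) can also be replaced by calmness assumptions (Refs. 6–9), which hold automatically for piecewise polyhedral data (Ref. 10). Our positive result covers cases where the usual calmness of the lifted system fails; see Remark 3.6. Gfrerer and Ye (Ref. 11) obtain conditions of a different form for smooth inequality systems under 2-nondegeneracy. Bolte, Pauwels, and Silveti-Falls (Ref. 12) differentiate monotone inclusions in which one of the two operators is single-valued and Lipschitz.

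Several ideas come from elsewhere. Lemma 3.3 is the conformal decomposition used in monotropic programming (Ref. 13), where the maximality assertion of Proposition 3.4 is known for scalar terms. Our error bound is a nonlinear relative of the bounds for weighted projections in Refs. 14, 15. Theorem 3.5 is a counterpart for convex functions of the Walkup–Wets characterization of polyhedra (Ref. 16). Section 5 combines the projection formula of Ref. 17 with the subspaces of Ref. 18. The counterexamples are related to Kiselman's work on shadows of convex bodies (Ref. 19) and to Whitney's example (Ref. 20), and the last one uses Nash–Kuiper corrugations (Ref. 21).

Section 2 collects preliminaries. Section 3 studies finitely directed operators, and Section 4 applies them to MOECs and bilevel programs. Section 5 treats semialgebraic data. Section 6 gives the classification, and Section 7 constructs the example in which (4) fails everywhere.

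All spaces are Euclidean. We write $\mathbb B$ for the closed unit ball and $\Pi_L$ for the orthogonal projection onto a subspace $L$. The symbol "cone" denotes the convex conic hull, with $\operatorname{cone}\emptyset=\{0\}$. The constant $C$ may change from line to line.

## 2 Tools of Variational Analysis

We follow Refs. 2, 3. The Fréchet and limiting normal cones are $\widehat N$ and $N$, and $\partial$ is the limiting subdifferential. The *coderivative* of a mapping $F$ is
$$D^*F(s,w)(\omega):=\{\nu\mid(\nu,-\omega)\in N((s,w);\operatorname{gph}F)\},$$
and $\partial^2\theta:=D^*\partial\theta$.

We use Minty's theorem, the sum and chain rules for locally Lipschitz functions, and the following standard facts.

**(F1)** For a locally closed set $S$ and $z\in S$, one has $\partial\operatorname{dist}(\cdot;S)(z)\subset N(z;S)$. If $z^*\in\widehat N(z;S)$, then
$$\langle z^*,z'-z\rangle\le|z^*|\operatorname{dist}(z';S)+o(|z'-z|).$$

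**(F2)** For locally Lipschitz $F$, one has $D^*F(s)(\omega)=\partial\langle\omega,F\rangle(s)$. This set lies in the convex hull of the limits of gradients taken outside any given null set.

**(F3)** The coderivative of a Cartesian product of closed-graph operators is the product of their coderivatives. If $T$ has closed graph and $A$ has full row rank, a linear change of variables gives
$$D^*(A^TTA)(y,A^Tw)(u)=A^TD^*T(Ay,w)(Au).$$

**(F4)** If $T$ is maximal monotone and $\nu\in D^*T(s,w)(\omega)$, then $\langle\nu,\omega\rangle\ge0$ (Ref. 22, Theorem 2.1).

We often write (2) as $\Gamma=A^TTA$, where $T=T_1\times\dots\times T_r$ and $A$ stacks the $A_i$.

Let $\Theta$ be a closed set containing $0$. A feasible pair $(\bar x,\bar y)$ is *locally $(f,\Theta)$-optimal* if there are $z_k\to0$ such that $f(x,y)-f(\bar x,\bar y)\notin\Theta-z_k$ for all $k$ and all feasible $(x,y)$ in a fixed neighborhood. This includes local weak Pareto optimality. The next statement is a special case of Theorem 3.3 in Ref. 1.

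**Proposition 2.1 (conditions with one set-valued term).** *Let $(\bar x,\bar y)$ be locally $(f,\Theta)$-optimal for (1), with $f,c_j,g$ locally Lipschitz and $\Omega$ closed. Put $\bar v=-g(\bar x,\bar y)$. Suppose that $\operatorname{gph}\Gamma$ is locally closed around $(\bar x,\bar y,\bar v)$ and that*
$$(x^*,0)\in D^*\Gamma(\bar x,\bar y,\bar v)(0)\ \Longrightarrow\ x^*=0.\tag{5}$$
*Then there is $(z^*,\lambda,u)\ne0$ such that*
$$z^*\in N(0;\Theta),\qquad\lambda_j\ge0,\quad\lambda_jc_j(\bar x,\bar y)=0\quad(j\le p_0),\tag{6}$$
*and, with subdifferentials taken at $(\bar x,\bar y)$,*
$$0\in\partial\langle z^*,f\rangle+\sum_j\partial(\lambda_jc_j)+\partial\langle u,g\rangle+D^*\Gamma(\bar x,\bar y,\bar v)(u)+N(\bar x;\Omega)\times\{0\}.$$

## 3 Finitely Directed Operators

For a finite set $\mathcal A\subset\mathbb R^d$ and $e\in\mathbb R^d$, put
$$K_{\mathcal A}(e):=\operatorname{cone}\{a\in\mathcal A\mid\langle a,e\rangle\ge0\}.$$

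**Definition 3.1 (finitely directed operators).** *A monotone operator $T$ on $\mathbb R^d$ is* FINITELY DIRECTED *with data $(\mathcal A,\ell)$, where $\mathcal A$ is finite and $\ell\ge0$, if*
$$w-w'\in K_{\mathcal A}(s-s')+\ell|s-s'|\mathbb B\quad\text{for all }(s,w),(s',w')\in\operatorname{gph}T.\tag{7}$$

The definition restricts only the directions of large increments. Their sizes are arbitrary.

**Example 3.2 (basic classes).**

(a) Every monotone operator on $\mathbb R$ qualifies, with data $(\{-1,1\},0)$. So does every Lipschitz monotone mapping.

(b) The class is closed under products, sums, and positive multiples. It is also closed under $T\mapsto A^TT(A\cdot+b)$, with $\mathcal A$ replaced by $A^T\mathcal A$. Hence it contains normal cone mappings of polyhedra and all sums $\sum_ia_i\beta_i(\langle a_i,\cdot\rangle)$ with monotone scalar graphs $\beta_i$.

(c) If the Hessians of a smooth convex function lie in $\operatorname{cone}\{aa^T\mid a\in\mathcal A\}$, with $\mathcal A=-\mathcal A$, integration along segments gives (7) with $\ell=0$. The set $\{(e,k)\mid k\in K_{\mathcal A}(e)\}$ is closed, so the property passes to graphical limits. This gives two nonseparable examples.

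- The function $|s|^p$, $p>1$, qualifies. Away from $0$ its Hessians lie, up to scale, in a compact set of positive definite matrices, and hence in a polytope of such matrices.
- Every finite convex submodular function with constant slope along $(1,\dots,1)$ qualifies. The Hessians of its mollifications are nonnegative combinations of the matrices $(e_i-e_j)(e_i-e_j)^T$.

**Lemma 3.3 (conformal decomposition).** *Given a finite $\mathcal A\subset\mathbb R^d$ and $A\in\mathbb R^{d\times m}$, there is $\kappa$ such that, for every $e$, each $k\in K_{\mathcal A}(e)$ splits as*
$$k=k'+k'',\qquad k',k''\in K_{\mathcal A}(e),\qquad A^Tk''=0,\qquad|k'|\le\kappa|A^Tk|.$$

**Proof.** Write $k=\sum c_aa$ with $c_a\ge0$, summing over those $a$ with $\langle a,e\rangle\ge0$. Minimize $\sum c'_a$ subject to $0\le c'_a\le c_a$ and $\sum c'_aA^Ta=A^Tk$. Put $k'=\sum c'_aa$.

Let $J$ be the support of $c'$. By minimality, $0\notin\operatorname{co}\{A^Ta\mid a\in J\}$. If $J\ne\emptyset$, then $\sum c'_a$ is at most $|A^Tk|$ divided by the distance from $0$ to this polytope. There are only finitely many sets $J$. △

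**Proposition 3.4 (stability of multipliers and error bound).** *Let $T$ be maximal monotone and finitely directed with data $(\mathcal A,\ell)$, and let $\Gamma=A^TTA$ have nonempty graph. Then $\Gamma$ is maximal monotone. Moreover, there is $C=C(\mathcal A,\ell,A)$ with the following properties.*

*(a) If $\bar w\in W(\bar y,\bar v)$ and $(y,v)\in\operatorname{gph}\Gamma$, then some $w\in W(y,v)$ satisfies $|w-\bar w|\le C|y+v-\bar y-\bar v|$.*

*(b) For all $y\in\mathbb R^m$ and $(s,w)\in\operatorname{gph}T$,*
$$\operatorname{dist}\big((y,A^Tw);\operatorname{gph}\Gamma\big)\le C|s-Ay|.\tag{8}$$

**Proof.** (a) Translating the graph of $T$, we may assume $\bar y=0$ and $\bar w=0$. Fix $q\in\mathbb R^m$ and $\varepsilon\in(0,1]$. The strongly monotone inclusion
$$Aq\in T^{-1}(w)+(\varepsilon I+AA^T)w$$
has a solution $w$. Put $y=q-A^Tw$ and $s=Ay-\varepsilon w$, so that $w\in T(s)$. Monotonicity gives
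$$0\le\langle s,w\rangle=\langle y,q-y\rangle-\varepsilon|w|^2.$$
Hence $|y|$, $|A^Tw|$, and $\sqrt\varepsilon|w|$ are at most $|q|$, and $|s|\le C|q|$.

By (7) and Lemma 3.3, $w=k'+k''+\zeta$, where $|\zeta|\le\ell|s|$ and $|k'|\le\kappa|A^T(w-\zeta)|\le C|q|$. Since $A^Tk''=0$,
$$0\le\langle k'',s\rangle=-\varepsilon\langle k'',w\rangle.$$
Thus $|w|^2\le\langle w,k'+\zeta\rangle$, and $|w|\le C|q|$ uniformly in $\varepsilon$.

Letting $\varepsilon\downarrow0$ along a subsequence gives $w\in T(Ay)$ with $y+A^Tw=q$ and $|w|\le C|q|$. By Minty's theorem, the monotone operator $\Gamma$ is maximal. A point $(y,v)$ of its graph is determined by $q=y+v$, which proves (a).

(b) Fix $\tau\in(0,1]$ with $\tau\ell\|A\|^2\le1/2$. By maximality, there are $y'$ and $w'\in T(Ay')$ with $y'+\tau A^Tw'=y+\tau A^Tw$. Put
$$\delta=y-y',\qquad\rho=s-Ay,\qquad e=s-Ay'=A\delta+\rho.$$
Decompose $w-w'=k'+k''+\zeta$ as before, with $|\zeta|\le\ell|e|$. Then
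$$\tau A^Tk'=-\delta-\tau A^T\zeta,\qquad\tau|A^T\zeta|\le\tfrac12|\delta|+C|\rho|.$$
In particular, $\tau|k'|\le C(|\delta|+|\rho|)$. Therefore
$$0\le\tau\langle k',e\rangle=\langle\tau A^Tk',\delta\rangle+\tau\langle k',\rho\rangle\le-\tfrac12|\delta|^2+C|\rho|(|\delta|+|\rho|).$$
So $|\delta|\le C|\rho|$. Since $A^T(w-w')=-\delta/\tau$, we obtain (8). △

We now show that for convex functions the finite set of directions is forced by the error bound. For a closed proper convex function $\theta$ on $\mathbb R^d$ and a subspace $L$, define
$$P_L(q,b):=\operatorname{argmin}\{\theta(s)+\tfrac12|s-q|^2\mid s\in b+L\},\qquad b\in\operatorname{dom}\theta+L.$$
This point depends only on $\Pi_Lq$ and $\Pi_{L^\perp}b$.

**Theorem 3.5 (Lipschitzian characterization).** *For a closed proper convex function $\theta$ on $\mathbb R^d$, the following are equivalent.*

*(a) The operator $\partial\theta$ is finitely directed.*

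*(b) For every matrix $A$ with $d$ rows there is $C$ such that, whenever $\Gamma_b:=A^T\partial\theta(A\cdot+b)$ has nonempty graph,*
$$\operatorname{dist}\big((y,A^Tw);\operatorname{gph}\Gamma_b\big)\le C|s-Ay-b|\quad\text{for all }y\text{ and all }(s,w)\in\operatorname{gph}\partial\theta.$$

*(c) For every subspace $L$ there is $C_L$ such that*
$$|P_L(q,b)-P_L(q,b')|\le C_L|b-b'|\quad\text{for all }q\text{ and all }b,b'\in\operatorname{dom}\theta+L.$$

**Proof.** (a)⇒(b). Apply Proposition 3.4 to $\partial\theta(\cdot+b)$, whose data do not depend on $b$.

(b)⇒(c). The case $L=\{0\}$ is trivial. Otherwise let the columns of $A$ be an orthonormal basis of $L$. We may take $b,b'\in L^\perp$.

Assume first that $b+L$ and $b'+L$ meet $\operatorname{ri}\operatorname{dom}\theta$. Then $P_L(q,b)=Ay+b$ with $y=(I+\Gamma_b)^{-1}(A^Tq)$, and likewise for $b'$ with some $y'$. By (b), the point $(y,A^Tq-y)$ lies within $C|b-b'|$ of $\operatorname{gph}\Gamma_{b'}$. Since $(I+\Gamma_{b'})^{-1}$ is nonexpansive, $|y-y'|\le3C|b-b'|$.

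For general $b$, put $b_t=(1-t)b+tb_0$ with $b_0\in\Pi_{L^\perp}(\operatorname{ri}\operatorname{dom}\theta)$. By convexity, the upper limit of the optimal values at $b_t$ as $t\downarrow0$ is at most the optimal value at $b$. Coercivity, lower semicontinuity, and uniqueness then give $P_L(q,b_t)\to P_L(q,b)$. Treating $b'$ in the same way extends the estimate.

(c)⇒(a). Call $(s,w),(s',w')\in\operatorname{gph}\partial\theta$ an *$L$-pair* if $\Pi_L(s+w)=\Pi_L(s'+w')$. Since $s=P_L(s+w,s)$, every $L$-pair satisfies
$$|s-s'|\le C_L|\Pi_{L^\perp}(s-s')|.\tag{9}$$

*Step 1: moving along a subspace.* Let $M$ be a subspace, $(s',w')\in\operatorname{gph}\partial\theta$, and $z\in M$. We claim that there is $(s'',w'')\in\operatorname{gph}\partial\theta$ with
$$s''-s'\in M,\qquad s''+w''=s'+w'+z+\mu,\qquad\mu\in M^\perp,\quad|\mu|\le C_M|z|.\tag{10}$$

Put $q'=s'+w'$ and
$$V(q,b):=\min\{\theta(s)+\tfrac12|s|^2-\langle q,s\rangle\mid s\in b+M\}.$$
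Then $\nabla_qV=-P_M$. Integrating from $q'$ to $q'+z$ shows that $V(q'+z,\cdot)-V(q',\cdot)$ is Lipschitz on $\operatorname{dom}\theta+M$ with constant $C_M|z|$. Also, $V(q',\cdot)$ attains its minimum at $s'$. It follows that $s'':=P_M(q'+z,s')$ minimizes over all of $\mathbb R^d$ the function
$$\theta(s)+\tfrac12|s|^2-\langle q'+z,s\rangle+C_M|z|\,|\Pi_{M^\perp}(s-s')|.$$
The convex sum rule gives (10).

*Step 2: the induction claim.* We prove the following by downward induction on $\dim L$.

$(*)$ There are a finite set $\mathcal A_L\subset L^\perp$ and $\ell_L\ge0$ such that the inclusion in (7) holds with these data for all $L$-pairs.

For $L=\mathbb R^d$, the two points of an $L$-pair coincide. For $L=\{0\}$, statement $(*)$ is (a).

Fix a proper subspace $L$ and a unit vector $\xi\in L^\perp$. Put $M=L+\mathbb R\xi$, and assume $(*)$ for $M$. Choose a finite set $\mathcal B\subset\xi+M^\perp$ whose convex hull contains $\xi+(C_M\mathbb B\cap M^\perp)$. Choose $\delta>0$ such that
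$$(1+C_M)\delta\le\tfrac12,\qquad\delta|a|\le1\quad(a\in\mathcal B).$$

*Step 3: increments with direction near $\xi$.* Consider an $L$-pair, and put $e=s-s'$ and $e_\perp=\Pi_{L^\perp}e$. Suppose that
$$e_\perp\ne0,\qquad\big|e_\perp/|e_\perp|-\xi\big|<\delta.\tag{11}$$
Since this is an $L$-pair, $\Pi_M(e+w-w')=t\xi$ for some $t\in\mathbb R$. Apply Step 1 with $z=t\xi$. Then $(s,w),(s'',w'')$ is an $M$-pair, and $\Pi_{M^\perp}(s-s'')=\Pi_{M^\perp}e$. By (9) and (11),
$$|s-s''|\le C_M\delta|e_\perp|,\qquad|s''-s'|\le2|e|,\qquad\langle\xi,s''-s'\rangle\ge\tfrac12|e_\perp|>0.$$
Monotonicity and (10) give
$$0\le\langle w''-w',s''-s'\rangle=t\langle\xi,s''-s'\rangle-|s''-s'|^2,$$
so $t>0$. Consequently $t\xi+\mu\in t\operatorname{co}\mathcal B$.

Each $a\in\mathcal B$ lies in $L^\perp$ and satisfies $\langle a,e\rangle\ge(1-\delta|a|)|e_\perp|\ge0$. Thus $t\xi+\mu\in K_{\mathcal B}(e)$. Since $\mathcal A_M\subset M^\perp$, we also have $K_{\mathcal A_M}(s-s'')=K_{\mathcal A_M}(e)$. The induction hypothesis now yields
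$$w-w'=(w-w'')+(t\xi+\mu)-(s''-s')\in K_{\mathcal A_M\cup\mathcal B}(e)+(\ell_M+2)|e|\mathbb B.$$

*Step 4: compactness.* Finitely many of the neighborhoods in (11) cover the unit sphere of $L^\perp$. Let $\mathcal A_L$ be the union of the corresponding sets $\mathcal A_M\cup\mathcal B$, together with a basis of $L^\perp$ and its negative. Let $\ell_L$ be the largest of the numbers $\ell_M+2$.

This handles all $L$-pairs with $e_\perp\ne0$. If $e_\perp=0$, then $e=0$ by (9), and $w-w'\in L^\perp=K_{\mathcal A_L}(0)$. This proves $(*)$. △

**Remark 3.6 (scope of the error bound).** Estimate (8) controls $y$ and $A^Tw$, but not $w$. Take $A_1=A_2=1$ and $T_1(s)=T_2(s)=\operatorname{sign}(s)\sqrt{|s|}$. The point $y=0$, $w=(t,-t)$ violates $(Ay,w)\in\operatorname{gph}T$ by $O(t^2)$, while its distance to the solution set is at least $|t|$. Thus the usual calmness of the lifted system fails.

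For an indicator function, (c) makes parallel sections Lipschitz in the Hausdorff metric, so the set must be a polyhedron (Ref. 16). Curved constraint sets therefore lie outside the class.

## 4 Necessary Optimality Conditions for MOECs with Finitely Directed Data

In this section the graphs of the $T_i$ are closed. For $x$ near $\bar x$, each $T_i(x,\cdot)$ is maximal monotone and finitely directed, with data independent of $x$. Fix $\bar v\in\Gamma(\bar x,\bar y)$. We allow two kinds of dependence on the parameter.

**(L1)** For each bounded set $V$ there is $\Lambda$ such that, for all $i$ and all $x,x'$ near $\bar x$,
$$\operatorname{gph}T_i(x,\cdot)\cap V\subset\operatorname{gph}T_i(x',\cdot)+\Lambda|x-x'|(\{0\}\times\mathbb B).$$

**(L2)** The same inclusion holds with the full unit ball in place of $\{0\}\times\mathbb B$. In addition, $\operatorname{gph}\Gamma(x,\cdot)\ne\emptyset$ for $x$ near $\bar x$, and $W$ is locally bounded around $(\bar x,\bar y,\bar v)$.

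Condition (L1) is automatic for parameter-independent operators and allows positive Lipschitz weights. Condition (L2) allows moving domains, such as polyhedra with Lipschitz right-hand sides.

**Theorem 4.1 (sum rule without second-order qualification).** *Under (L1), for every $\bar w\in W(\bar x,\bar y,\bar v)$ and every $u$,*
$$D^*\Gamma(\bar x,\bar y,\bar v)(u)\subset\Big\{\sum_i(x_i^*,A_i^T\nu_i)\ \Big|\ (x_i^*,\nu_i)\in D^*T_i(\bar x,A_i\bar y,\bar w_i)(A_iu)\Big\}.\tag{12}$$
*Under (L2), the inclusion holds with the union over $\bar w\in W(\bar x,\bar y,\bar v)$ on the right. In both cases, $\operatorname{gph}\Gamma$ is locally closed around $(\bar x,\bar y,\bar v)$ and (5) holds.*

**Proof.** Under (L1), the set $T(x,A\bar y)$ contains a point within $C|x-\bar x|$ of $\bar w$. So $\operatorname{gph}\Gamma(x,\cdot)\neq\emptyset$. By Proposition 3.4(a), each nearby $(x,y,v)\in\operatorname{gph}\Gamma$ has a multiplier with
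$$|w-\bar w|\le C(|x-\bar x|+|y-\bar y|+|v-\bar v|).\tag{13}$$
Under either hypothesis, nearby points therefore have multipliers in a fixed bounded set. This proves local closedness.

For such a point and multiplier, move $(Ay,w)$ to $\operatorname{gph}T(x',\cdot)$ and apply (8). This gives
$$\operatorname{dist}\big((y,v);\operatorname{gph}\Gamma(x',\cdot)\big)\le C|x-x'|.$$
Hence nearby Fréchet normals $(x^*,y^*,-u)$ to $\operatorname{gph}\Gamma$ satisfy $|x^*|\le C|(y^*,u)|$. Their limits do too, which proves (5).

Now take $(x^*,y^*)\in D^*\Gamma(\bar x,\bar y,\bar v)(u)$. Choose Fréchet normals $(x_k^*,y_k^*,-u_k)\to(x^*,y^*,-u)$ at points $(x_k,y_k,v_k)\to(\bar x,\bar y,\bar v)$. Under (L1), use (13) to choose multipliers $w_k\to\bar w$. Under (L2), choose any multipliers, pass to a convergent subsequence, and call the limit $\bar w$.

Define the Lipschitz function
$$R(x,y,w):=\sum_i\operatorname{dist}\big((x,A_iy,w_i);\operatorname{gph}T_i\big).$$
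Near $(\bar x,\bar y,\bar w)$, take nearest points in the graphs of the $T_i$ and move them to the common parameter $x$. We obtain a point of $\operatorname{gph}T(x,\cdot)$ within $CR$ of $(Ay,w)$. By (8),
$$\operatorname{dist}\big((x,y,A^Tw);\operatorname{gph}\Gamma\big)\le CR(x,y,w).$$

By (F1), $(x_k^*,y_k^*,-Au_k)$ is a Fréchet subgradient of $C'R$ at $(x_k,y_k,w_k)$, with $C'$ independent of $k$. Thus
$$(x^*,y^*,-Au)\in C'\partial R(\bar x,\bar y,\bar w).$$
The Lipschitz sum and chain rules, together with (F1), give (12). △

**Theorem 4.2 (necessary conditions with enhanced nontriviality).** *Let $(\bar x,\bar y)$ be locally $(f,\Theta)$-optimal for (1), with $f,c_j,g$ locally Lipschitz, $\Omega$ closed, and $T_i$ as in this section. Put $\bar v=-g(\bar x,\bar y)$. Under (L1), for every $\bar w\in W(\bar x,\bar y,\bar v)$ there are $(z^*,\lambda,u)\ne0$ satisfying (6) and elements*
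$$(x_i^*,\nu_i)\in D^*T_i(\bar x,A_i\bar y,\bar w_i)(A_iu)$$
*such that*
$$0\in\partial\langle z^*,f\rangle+\sum_j\partial(\lambda_jc_j)+\partial\langle u,g\rangle+\sum_i(x_i^*,A_i^T\nu_i)+N(\bar x;\Omega)\times\{0\}.$$
*Under (L2), the same holds for at least one $\bar w$.*

**Proof.** Theorem 4.1 verifies the hypotheses of Proposition 2.1 and decomposes the coderivative in its conclusion. △

The vectors $\nu_i$ do not enter the nontriviality condition, so opposite normals cannot make the conclusion empty of content.

Consider next the bilevel program of minimizing $f(x,y)$ subject to $x\in\Omega$ and
$$y\in\operatorname{argmin}\Big\{\psi(x,\cdot)+\sum_i\alpha_i(x)\theta_i(\langle a_i,\cdot\rangle)\Big\}.\tag{14}$$

**Corollary 4.3 (bilevel programs with arbitrary convex scalar terms).** *Let $f$ and $\alpha_i>0$ be $C^1$, let $\psi$ be $C^2$ and convex in $y$, and let $\Omega$ be closed. Let the $\theta_i$ be closed proper convex functions on $\mathbb R$, and suppose that some $y$ satisfies $\langle a_i,y\rangle\in\operatorname{dom}\partial\theta_i$ for all $i$.*

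*At every locally $(f,\Theta)$-optimal pair $(\bar x,\bar y)$ there are $\mu_i\in\partial\theta_i(\langle a_i,\bar y\rangle)$ with $\nabla_y\psi+\sum_i\alpha_i\mu_ia_i=0$. For each such $\mu$ there are $(z^*,u)\ne0$, with $z^*\in N(0;\Theta)$, and $\nu_i\in\partial^2\theta_i(\langle a_i,\bar y\rangle,\mu_i)(\alpha_i\langle a_i,u\rangle)$ such that*
$$0\in\nabla f^Tz^*+\nabla(\nabla_y\psi)^Tu+\sum_i\big(\mu_i\langle a_i,u\rangle\nabla\alpha_i,\ \nu_ia_i\big)+N(\bar x;\Omega)\times\{0\}.$$
*All data are evaluated at $(\bar x,\bar y)$. If $\nabla^2_{yy}\psi$ is positive definite there, then $z^*\ne0$.*

**Proof.** The operators $T_i(x,s)=\alpha_i(x)\partial\theta_i(s)$ satisfy (L1). By Proposition 3.4, $\Gamma(x,\cdot)$ is maximal monotone, so it equals the subdifferential of the sum in (14). Thus (14) is equivalent to $0\in\nabla_y\psi+\Gamma$.

Apply Theorem 4.2, computing $D^*T_i$ by the change of variables $w_i=\alpha_i(x)\mu_i$. If $z^*=0$, multiplying the $y$-equation by $u$ and using (F4) gives $\langle\nabla^2_{yy}\psi\,u,u\rangle\le0$. Positive definiteness would then force $u=0$, a contradiction. △

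## 5 MOECs with Semialgebraic Data

In this section $T$ is any parameter-independent semialgebraic maximal monotone operator on $\mathbb R^d$. We assume that $\Gamma=A^TTA$ is maximal monotone, as happens when the range of $A$ meets $\operatorname{ri}\operatorname{dom}T$.

We use semialgebraic choice, generic smoothness, and Whitney stratifications (Ref. 23). By the projection formula (Ref. 17), each limiting normal to a closed semialgebraic set is orthogonal to the Whitney stratum through its base point.

**Lemma 5.1 (properties of the split coderivative).**

*(a) If $w\in T(Ay)$, the graph of $u\mapsto A^TD^*T(Ay,w)(Au)$ contains a maximal monotone linear subspace, of dimension $m$.*

*(b) Let $(y(\cdot),v(\cdot)):\mathbb R^k\to\operatorname{gph}\Gamma$ be semialgebraic. Outside a closed semialgebraic set of dimension less than $k$, this map is $C^1$ and*
$$\nabla y^TA^T\nu=\nabla v^Tu\quad\text{whenever }w\in W(y,v),\ \nu\in D^*T(Ay,w)(Au).\tag{15}$$

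**Proof.** (a) Let $P$ be a limit of Jacobians of $(I+T)^{-1}$ at points tending to $Ay+w$. Computing Fréchet normals at those points and passing to the limit shows that $\operatorname{gph}D^*T(Ay,w)$ contains
$$\operatorname{gph}B:=\{(P^Tz,z-P^Tz)\mid z\in\mathbb R^d\}.$$
This subspace has dimension $d$ and is monotone because $\|2P-I\|\le1$. So $B$ is maximal monotone.

On its domain, $B$ is a linear map plus $(\operatorname{dom}B)^\perp$. It is therefore finitely directed. By Proposition 3.4, $A^TBA$ is maximal monotone.

(b) The map is $C^1$ outside a set of lower dimension. The set of remaining points where (15) fails is semialgebraic. Suppose that it has interior points, and select violating triples $(w,u,\nu)$ semialgebraically.

On a smaller open set, $w$ is $C^1$ and $(Ay,w)$ stays in one Whitney stratum of $\operatorname{gph}T$. The projection formula gives $\nabla y^TA^T\nu=\nabla w^TAu$. Since $v=A^Tw$, this is (15), a contradiction. △

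**Theorem 5.2 (generic exact sum rule).** *Under the assumptions of this section, there is a semialgebraic subset of $\operatorname{gph}\Gamma$ of dimension less than $m$ outside which*
$$D^*\Gamma(y,v)(u)=A^TD^*T(Ay,w)(Au)\quad\text{for all }w\in W(y,v)\text{ and all }u.$$

**Proof.** Apply Lemma 5.1(b) to the Minty parametrization of $\operatorname{gph}\Gamma$. Outside the exceptional set the graph is a $C^1$ manifold of dimension $m$, so $\operatorname{gph}D^*\Gamma(y,v)$ is an $m$-dimensional subspace. By (15), it contains the graph of the right-hand side. By Lemma 5.1(a), the two coincide. △

Now let $g$ be $C^1$, semialgebraic, and strongly monotone in $y$ uniformly in $x$. The solution $S(x)$ of $0\in g(x,y)+\Gamma(y)$ is then unique, semialgebraic, and locally Lipschitz.

For $f\in C^1$, let $H(x,z^*)$ be the set of vectors $\nabla_xf^Tz^*+\nabla_xg^Tu$ for which
$$0\in\nabla_yf^Tz^*+\nabla_yg^Tu+A^TD^*T(AS(x),w)(Au)\tag{16}$$
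holds with some $w\in W(S(x),-g(x,S(x)))$. Derivatives are taken at $(x,S(x))$.

**Corollary 5.3 (limiting necessary conditions).** *Under these assumptions, (16) is solvable for all $x$, all $z^*$, and every multiplier $w$. For $x$ outside a semialgebraic set of dimension less than $n$,*
$$H(x,z^*)=\{\nabla\langle z^*,f(\cdot,S(\cdot))\rangle(x)\}.\tag{17}$$
*If $(\bar x,S(\bar x))$ is locally $(f,\Theta)$-optimal for (1) with $p=0$ and $\Omega$ closed, then some nonzero $z^*\in N(0;\Theta)$ satisfies*
$$0\in\operatorname{co}\operatorname*{Lim\,sup}_{x\to\bar x}H(x,z^*)+N(\bar x;\Omega).\tag{18}$$

**Proof.** Solvability follows from Lemma 5.1(a) and the positive definiteness of $\nabla_yg$.

Apply (15) to $x\mapsto(S(x),-g(x,S(x)))$ and multiply (16) by $\nabla S^T$. This gives $\nabla S^T\nabla_yf^Tz^*=\nabla_xg^Tu$, which is (17).

Finally, apply Proposition 2.1 to the reduced cost $f(x,S(x))$ with the dummy equation $y=0$. We obtain $0\ne z^*\in N(0;\Theta)$ with $0\in\partial\langle z^*,f(\cdot,S(\cdot))\rangle(\bar x)+N(\bar x;\Omega)$. Now use (F2) and (17). △

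Example 7.2 shows that the limit in (18) cannot be removed, and that the result fails without semialgebraicity.

## 6 Linear Structures with an Unconditional Sum Rule

The obstruction to a pointwise rule already appears in the plane.

**Lemma 6.1 (a planar obstruction).** *There is a semialgebraic convex $C^1$ function $\varphi:\mathbb R^2\to\mathbb R$ with $\nabla\varphi(0)=0$ and $\partial_1\varphi(y_1,0)=y_1/2$ such that*
$$\nu\in\partial^2\varphi(0,0)(u)\ \Longrightarrow\ u=(\eta\nu_1,0)\text{ for some }\eta\in[3,5].\tag{19}$$

**Proof.** For a small rational $\varepsilon>0$, put
$$\varrho(v,w)=v^2+|w|^{2/(1-\varepsilon)},\qquad h(v,w)=v^2+(v-w\varrho^{\varepsilon/2})^2.$$
On the curve $\varrho=1$, the first and second derivatives of $\varrho$ are bounded uniformly for $\varepsilon\le1/2$. Those of $\varrho^{\varepsilon/2}$ are therefore $O(\varepsilon)$, and on this curve
$$\nabla^2h=\begin{pmatrix}4&-2\\-2&2\end{pmatrix}+O(\varepsilon).$$
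Fix $\varepsilon$ so that these matrices are positive definite with first entry in $[3,5]$.

The identity $h(tv,t^{1-\varepsilon}w)=t^2h(v,w)$, $t>0$, gives
$$\nabla^2h(tv,t^{1-\varepsilon}w)=\operatorname{diag}(1,t^\varepsilon)\,\nabla^2h(v,w)\operatorname{diag}(1,t^\varepsilon).$$
Consequently $h$ is $C^1$, strictly convex, and supercoercive, and $\nabla h$ is locally Lipschitz. Every limit of its Hessians at the origin is $\operatorname{diag}(\eta,0)$ with $\eta\in[3,5]$.

Let $\varphi=h^*$ be the convex conjugate, so that $\nabla\varphi=(\nabla h)^{-1}$. For each $v$, the equation $w\varrho^{\varepsilon/2}=v$ has a solution, and there $\nabla h=(2v,0)$. Hence $\partial_1\varphi(y_1,0)=y_1/2$.

Finally, $\nu\in\partial^2\varphi(0,0)(u)$ means that $-u\in D^*\nabla h(0)(-\nu)$. So (19) follows from (F2). △

**Theorem 6.2 (classification).** *Let $A_i\in\mathbb R^{d_i\times m}$ have rank $d_i\ge1$, and put $E_i=\operatorname{range}A_i^T$. The following are equivalent.*

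*(a) Inclusion (4) holds for all maximal monotone $T_i$, all $(y,v)\in\operatorname{gph}\Gamma$, all $w\in W(y,v)$, and all $u$.*

*(b) Inclusion (4), with the union over $w\in W(y,v)$ on the right, holds for all $(y,v)\in\operatorname{gph}\Gamma$ and all $u$ whenever $T_i=\partial\theta_i$ for closed proper convex semialgebraic functions $\theta_i$ with $0\in\operatorname{ri}\operatorname{dom}\theta_i$.*

*(c) For each $i$, either $d_i=1$ or $E_i\cap\sum_{j\ne i}E_j=\{0\}$.*

**Proof.** Clearly (a) implies (b).

(c)⇒(a). Put $I=\{i\mid d_i=1\}$, and let the rows of $A_0$ form a basis of $\sum_{i\in I}E_i$. For $i\in I$, write $A_i=B_iA_0$. The operator $T_0=\sum_{i\in I}B_i^TT_iB_i$ has nonempty graph whenever $\Gamma$ does. It is maximal monotone by Proposition 3.4 and obeys the sum rule by Theorem 4.1.

By (c), the matrix that stacks $A_0$ and the $A_i$, $i\notin I$, has full row rank. Now (F3) gives (a).

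(b)⇒(c). Suppose that (c) fails for $i=1$. Choose a representation
$$0\ne a=\sum_{j\in J}a_j,\qquad a\in E_1,\quad a_j\in E_j,\quad1\notin J,$$
with $|J|$ minimal among all such representations of all such vectors. The $a_j$ are linearly independent; let $E$ be their span. We have $E\cap E_1=\mathbb Ra$, since a two-dimensional intersection would contain a nonzero vector that omits one $a_j$. As $d_1\ge2$, there is $b\in E_1\setminus E$.

With $\varphi$ from Lemma 6.1, define the functions $\theta_i$ by
$$\theta_1(A_1y)=\varphi(\langle b,y\rangle,\langle a,y\rangle),\qquad\theta_j(A_jy)=\begin{cases}0,&\langle a_j,y\rangle=0,\\\infty,&\text{otherwise}\end{cases}\quad(j\in J).$$
Let the remaining $\theta_i$ be zero. These functions satisfy the assumptions in (b). The domain of $\Gamma$ is $E^\perp$, and there $\Gamma(y)=\frac12\langle b,y\rangle b+E$.

Choose $u\in E^\perp$ with $\langle b,u\rangle=1$. Then
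$$D^*\Gamma(0,0)(u)=\tfrac12b+E.$$
By (19) and (F3), the right-hand side of (4) lies in $[\frac15,\frac13]b+E$ for every multiplier. Since $b\notin E$, these sets are disjoint, contradicting (b). △

## 7 An Example in Which the Sum Rule Fails Everywhere

Convex functions are twice differentiable almost everywhere, so one might expect Theorem 5.2 to hold almost everywhere for arbitrary convex data. The next theorem shows that it may hold nowhere.

**Theorem 7.1 (failure at every point).** *Let $\Xi=\mathbb R\times\{0\}\subset\mathbb R^3$ and $Q=N(\cdot;\Xi)$. There is a strongly convex $C^1$ function $\varphi:\mathbb R^3\to\mathbb R$ with a $C^1$ proximal mapping such that the following holds for $G=\nabla\varphi$. At every $(y,v)\in\operatorname{gph}(G+Q)$ and for every $u\in\Xi$,*
$$\begin{aligned}D^*(G+Q)(y,v)(u)&=\{u_1/2\}\times\mathbb R^2,\\D^*G(y)(u)+D^*Q(y,v-G(y))(u)&=\{u_1/4\}\times\mathbb R^2.\end{aligned}$$

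**Proof.** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. We construct a convex $C^2$ function $h$ and a continuous curve $\gamma:\mathbb R\to\mathbb C$ such that
$$\nabla h(s,\gamma(s))=(2s,0),\qquad\nabla^2h(s,\gamma(s))=\operatorname{diag}(4,0,0)\quad\text{for all }s.\tag{20}$$

*Step 1: curves of increasing speed.* For $0<a\le1$, put
$$J(a)=\frac1{2\pi}\int_0^{2\pi}e^{ia\cos t}\,dt,\qquad F_a(t)=\int_0^t\Big(\frac{e^{ia\cos\tau}}{J(a)}-1\Big)d\tau.$$
The number $J(a)$ is real, and $1-a^2/4\le J(a)\le1-a^2/5$. Thus $F_a$ is $2\pi$-periodic, $\|F_a\|_{C^3}\le Ca$, and $|1+F_a'|\ge1+a^2/5$.

Let $a_k=a_0/\sqrt{k+1}$, where $a_0$ is a small absolute constant, and write $F_k=F_{a_k}$. We require $|F_k|<1$. Define
$$\gamma_0(s)=s,\qquad\gamma_{k+1}(s)=\gamma_k(s)+n_k^{-1}\gamma_k'(s)F_k(n_ks).$$
The positive integers $n_k$ are chosen successively. Each is subject to finitely many lower bounds, specified below, which depend only on the preceding stages.

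The function $\gamma_k(s)-s$ is smooth and $2\pi$-periodic. For large $n_k$,
$$|\gamma_{k+1}'|\ge(1+a_k^2/6)|\gamma_k'|.$$
Since $\sum a_k^2=\infty$, the numbers $\sigma_k:=\min|\gamma_k'|$ increase to infinity.

*Step 2: gluing in thin tubes.* Put
$$z_k(s,w)=\frac{w-\gamma_k(s)}{\gamma_k'(s)},\qquad U_k=\{|z_k|\le3/n_k\},\qquad U_k'=\{|z_k|<1/n_k\},$$
and $U'_{-1}=\mathbb R^3$. The graph of $\gamma_k$ lies in $U'_{k-1}$, because $|F_{k-1}|<1$. All these sets are invariant under translation by $(2\pi,2\pi)$. We can therefore choose $n_k$ so large that $U_k\subset U'_{k-1}$ and $3\max|\gamma_k'|/n_k\le2^{-k}$.

The sections of the $U_k$ are then nested discs with radii tending uniformly to zero. So $\gamma_k$ converges uniformly to a continuous $\gamma$, and $\bigcap_kU_k=\operatorname{gph}\gamma$.

Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define
$$h_0=s^2+|z_0|^2,\qquad h_{k+1}=h_k+\chi(n_k^2|z_k|^2)\big(|z_{k+1}|^2-|z_k|^2\big).$$
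Then $h_{k+1}=h_k$ outside $U_k$. By induction,
$$h_k=s^2+|z_k|^2\quad\text{on }U'_{k-1}.\tag{21}$$

*Step 3: the Hessian in a tube.* Write $n=n_k$, fix $s_0$, and use the affine coordinates
$$s=s_0+t/n,\qquad w=\gamma_k(s_0)+\gamma_k'(s_0)\omega/n.$$
The section of $U_k$ at $s_0$ is $\{t=0,\ |\omega|\le3\}$. As $n\to\infty$, the function $nz_k$ converges to $\omega-t$ in $C^2$ on $\{|t|\le1,\ |\omega|\le4\}$, uniformly in $s_0$. Moreover,
$$nz_{k+1}=\frac{nz_k-F_k(ns_0+t)}{1+F_k'(ns_0+t)+\dfrac{\gamma_k''(s)}{n\gamma_k'(s)}F_k(ns_0+t)}.$$
For large $n$, both $nz_k$ and $nz_{k+1}$ are therefore within $Ca_k$ of $\omega-t$ in this norm, with an absolute constant $C$.

By (21), on the section the Hessian of $n^2h_{k+1}$ in $(t,\omega)$ is within $Ca_k$ of the Hessian of
$$t^2+|\omega-t|^2.$$
The latter is positive definite and has $tt$-entry $4$. Fixing $a_0$ small makes $\nabla^2h_{k+1}$ positive definite on $U_k$.

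Returning to $(s,w)$ preserves the first entry. It divides the norms of the mixed and $ww$ blocks by $|\gamma_k'(s_0)|$ and $|\gamma_k'(s_0)|^2$, respectively. Hence
$$\|\nabla^2h_{k+1}-\operatorname{diag}(4,0,0)\|\le\varepsilon_k:=C(a_k+1/\sigma_k)\quad\text{on }U_k,\tag{22}$$
where $\varepsilon_k\downarrow0$.

*Step 4: passage to the limit.* By induction, every $h_k$ has a positive definite Hessian on $\mathbb R^3$. For $l>k$, the function $h_l$ agrees with $h_k$ outside $U_k$ and satisfies the bound (22) on $U_k$. Thus the Hessians form a uniformly Cauchy sequence.

Since $h_k=h_0$ outside $U_0$, the functions converge locally in $C^2$ to a convex function $h$ with bounded Hessian. By (21), $\nabla h_k(s,\gamma_k(s))=(2s,0)$. Together with (22), this proves (20).

Off $\operatorname{gph}\gamma$ the sequence is locally eventually constant, so $\nabla^2h$ is positive definite there. The graph of $\gamma$ contains no segment, since differentiating the first identity in (20) along one would contradict the second. Hence $h$ is strictly convex. Also, $h-h_0$ is periodic and supported in $U_0$, so it is bounded. Thus $h$ is supercoercive.

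*Step 5: conjugation.* The function $\varphi=h^*$ is finite, $C^1$, and strongly convex. Its proximal mapping $I-(I+\nabla h)^{-1}$ is $C^1$. For $y\in\Xi$, (20) gives $G(y)=(y_1/2,\gamma(y_1/2))$. Therefore
$$(G+Q)(y)=\{y_1/2\}\times\mathbb R^2\qquad(y\in\Xi),$$
which proves the first formula.

The graph of $G$ is the $C^1$ manifold $\{(\nabla h(q),q)\mid q\in\mathbb R^3\}$. So $\nu\in D^*G(y)(u)$ if and only if $u=\nabla^2h(G(y))\nu$. For $y\in\Xi$ this reads $u=(4\nu_1,0,0)$. Since the coderivative of $Q$ at $u\in\Xi$ is $\Xi^\perp$, the second formula follows. △

All three graphs are $C^1$ manifolds, so replacing limiting normals by Fréchet or Clarke normals does not repair the rule. We do not claim that three is the smallest dimension in which such a failure can occur.

**Example 7.2 (a bilevel program whose solution violates the split conditions).** Given $\bar x\in\mathbb R$, consider
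$$\begin{aligned}&\text{minimize}&&3y_1-2x+(x-\bar x)^2\\&\text{subject to}&&y\in\operatorname{argmin}\{\varphi(y')+\tfrac12|y'|^2-xy'_1\mid y'\in\Xi\},\end{aligned}$$
with $\varphi$ and $\Xi$ from Theorem 7.1. The lower level is strongly convex, and its multiplier is unique. Its solution has $y_1=2x/3$. The reduced cost is $(x-\bar x)^2$, so $\bar x$ is the unique minimizer.

Here $g(x,y)=y-(x,0,0)$. The adjoint inclusion (16) becomes
$$u\in\Xi,\qquad3z^*+u_1+u_1/4=0.$$
Thus $z^*=0$ forces $u=0$, and
$$H(x,1)=\{\tfrac25+2(x-\bar x)\}.$$
The conditions of Theorem 4.2 and Corollary 5.3 hold only at $x=\bar x-\frac15$, which is not a stationary point of the reduced cost.

Now take instead the planar function of Lemma 6.1, with $\Xi=\mathbb R\times\{0\}$ and $\bar x=0$. The same computation gives
$$H(0,1)\subset\Big\{\frac{\eta-2}{\eta+1}\ \Big|\ \eta\in[3,5]\Big\}=\big[\tfrac14,\tfrac12\big].$$
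The limiting condition (18) holds at the minimizer, by Corollary 5.3, but the pointwise condition does not. In particular, the qualification condition in Theorem 3.3 of Ref. 1 cannot be omitted even for semialgebraic bilevel programs with a strongly convex lower level.
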